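# Finite Abstractions for Closed-Loop Networks with Quantized Links: The Exact Gain Condition for Almost Every Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complete finite abstractions of networks of discrete-time systems in which some links are quantized. The networks have no free external input, their subsystems have bounded incremental Lyapunov functions, and a small-gain condition is imposed on the unquantized links only. This condition yields a nonlinear network gain $\gamma<\mathcal I_d$, with iterates $\gamma^n$. All quantizers share a rounding threshold $\theta\in(0,1)$.

We prove that if $\sum_n n^{-2}\log(1/\gamma^n(1))=\infty$, then every such network has complete finite abstractions of every precision for almost every $\theta$. If the series converges, then some network with gain $\gamma$ has no complete finite abstraction below a fixed precision, for any $\theta$. This network has three scalar subsystems, continuous transition maps, and a single one-bit quantizer. For linear gains, we determine exactly which Hausdorff measures vanish on the exceptional thresholds of every such network. Finally, we apply the results to two networks under finite-state control.

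---

A complete finite abstraction is a finite system that matches a concrete one, in both directions, up to a prescribed output error. Swikir and Zamani [SZ] construct such abstractions for networks under a small-gain condition. Two features of their framework matter here. Their gains are arbitrary $\mathcal K_\infty$ functions, so trajectories need not approach each other exponentially. Their notion of interconnection also allows a quantizer on each link and leaves the rounding rule open.

The main theorem of [SZ] quantizes only the links of the abstraction. We ask what happens when the *concrete* links are quantized, as they are in a digital implementation. Treating the rounding error as a disturbance gives a precision limited by the quantization step. An arbitrarily precise abstraction must instead predict the rounding decisions for all time. A badly placed threshold can prevent this. For which gains does almost every threshold allow it?

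For networks without free external inputs, satisfying Assumption 2.2 below with gain $\gamma$, the answer is the condition
$$
\sum_{n\ge1}\frac1{n^2}\log\frac1{\gamma^n(1)}=\infty. \tag{G}
$$
Under (G), every such network has complete finite abstractions of every precision for all thresholds outside a compact null set (Theorem 3.4). If (G) fails, one network with gain $\gamma$ lacks them at every threshold (Theorem 4.3). No regularity is required of $\gamma\in\mathcal K_\infty$. For example, a gain given near zero by
$$
\gamma_a(s)=s\Big(1-\frac1{(\ln\ln(1/s))^a}\Big),\qquad a>0,
$$
satisfies (G) exactly when $a\le1$. Thus linear gains are not necessary, but the small-gain condition alone is not sufficient. For linear gains, a series of the same form gives the worst-case size of the set of exceptional thresholds (Theorem 4.5).

The intuition is as follows. To remain undecided, a network must keep writing the digits of its own threshold on its quantized links. Because it forgets its past, it must repeat about $\log(1/\gamma^n(1))$ digits every $n$ steps. The series in (G) adds up the resulting bit rates over all time scales.

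**Related Work.** The compositional constructions in [SZ, SGZ] concern concrete networks with unquantized links. With quantized links and linear gains, a closed loop is essentially a piecewise contraction, and the closest earlier results come from that subject.

For interval maps, Nogueira, Pires and Rosales [NPR] prove asymptotic periodicity for almost all thresholds. Gaivão [Ga] shows that the exceptional set has Hausdorff dimension zero when the branches are injective. Janson and Öberg [JO] study finer Hausdorff measures for contracted rotations. In higher dimensions, topological genericity is treated in [CB, JL]. Almost-everywhere results are given in [BD] for planar affine families, and by Gaivão and Pires [GP] for locally bi-Lipschitz families satisfying further hypotheses. These works assume exponential contraction. We need neither that nor injectivity, and our conditions are necessary as well as sufficient for the class.

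Kruglikov and Rypdal [KR] show that an individual piecewise contraction can have positive entropy. Our example has exponentially many link patterns at every threshold. Its code is a Toeplitz-type construction [JK]. The principle that separation from the threshold gives finite behavior, used in Proposition 3.2, goes back to Rabin's isolated cut-points [Ra] and appears for piecewise contractions in [CGMU]. Series of the form (G) are familiar from the theory of quasi-analytic classes, which we do not use.

## 1. Notation and Preliminaries

### 1.1. Notation

We write $[a;b]$ for an interval of integers, $\|\cdot\|$ for the infinity norm, and $\log$ for the logarithm to base two. The symbol $|\cdot|$ denotes absolute value, cardinality, or the length of an interval. The map $\mathrm{sat}$ is the projection of $\mathbb R$ onto $[0,1]$.

The class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at zero, and $\mathcal K_\infty$ of its unbounded members. The identity is $\mathcal I_d$, and $\gamma<\mathcal I_d$ means $\gamma(s)<s$ for all $s>0$. In that case the iterates $\gamma^n(s)$ decrease to zero.

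For a nondecreasing sequence $L(n)\ge0$, grouping terms into dyadic blocks gives
$$
\sum_n n^{-2}L(n)=\infty\iff\sum_j2^{-j}L(2^j)=\infty. \tag{1.1}
$$
If these series converge, then $L(n)=o(n)$.

For $\varphi\in\mathcal K$, let $\mathcal H^\varphi$ be the Hausdorff measure with gauge $\varphi$. We use Frostman's lemma and its elementary converse [BP]. They state that a compact set $K\subset\mathbb R$ has $\mathcal H^\varphi(K)>0$ if and only if it carries a Borel probability measure $\mu$ such that $\mu(I)\le C\varphi(|I|)$ for some $C$ and all intervals $I$.

### 1.2. Discrete-Time Systems and Complete Abstractions

A concrete system $\Sigma$ has the form
$$
\mathbf x(k+1)=f(\mathbf x(k),\nu(k)),\qquad \mathbf y(k)=h(\mathbf x(k)),
$$
with state set $\mathbb X$, input set $\mathbb U$, and finite-dimensional output. Every state may be initial. The system is *closed-loop* if $\mathbb U$ is a singleton, and we then omit the input.

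A finite system $\hat\Sigma$ has finite state and input sets $\hat{\mathbb X},\hat{\mathbb U}$, an output map $\hat h$, and a set-valued transition map $\hat f$ with nonempty values. We compare the two systems through approximate alternating simulation in both directions [Ta].

**Definition 1.1.** A finite system $\hat\Sigma$ is a *complete finite abstraction of $\Sigma$ with precision $\varepsilon$* if there is a relation $R\subseteq\mathbb X\times\hat{\mathbb X}$ that relates every $x$ to some $\hat x$ and satisfies the following for all $(x,\hat x)\in R$:

1. $\|h(x)-\hat h(\hat x)\|\le\varepsilon$;
2. for every $\hat u$ there are $u$ and $\hat x_d\in\hat f(\hat x,\hat u)$ with $(f(x,u),\hat x_d)\in R$;
3. for every $u$ there is $\hat u$ such that $(f(x,u),\hat x_d)\in R$ for all $\hat x_d\in\hat f(\hat x,\hat u)$.

**Lemma 1.2.** *If $x$ and $x'$ are related to a common abstract state, then for every $u$ there is $u'$ such that $f(x,u)$ and $f(x',u')$ are related to a common abstract state. In particular, if $\Sigma$ is closed-loop, the outputs from $x$ and $x'$ stay within $2\varepsilon$ of each other forever.*

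*Proof.* Choose $\hat u$ by applying item 3 at $x$. Then choose $u'$ and $\hat x_d$ by applying item 2 at $x'$. The last claim follows by induction from item 1. ∎

## 2. Quantized Interconnections

### 2.1. Interconnected Systems

For a step $\varpi>0$ and a threshold $\theta\in(0,1)$, define, componentwise,
$$
\vartheta^\theta_\varpi(y)=\varpi\lceil y/\varpi-\theta\rceil .
$$
This map rounds up when the fractional part of $y/\varpi$ exceeds $\theta$, and down otherwise. It fixes the grid points and has error less than $\varpi$, so it is an admissible rounding rule in [SZ]. We let $\vartheta_0^\theta$ be the identity.

Consider $N$ subsystems with state sets $\mathbb X_i$, internal inputs $w_i=(w_{ij})_j\in\prod_j\mathbb W_{ij}$, transition maps $f_i(x_i,w_i)\in\mathbb X_i$, and output maps $h_i=(h_{ij})_j$, where $h_{ij}:\mathbb X_i\to\mathbb Y_{ij}$.

**Definition 2.1.** Given steps $\varpi_{ij}\ge0$, not all zero, the *network* $\Sigma^\theta$ is the closed-loop system on $\mathbb X=\prod_i\mathbb X_i$ defined by
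$$
x_i^+=f_i(x_i,w_i),\qquad w_{ij}=\vartheta^\theta_{\varpi_{ij}}(h_{ji}(x_j)),\qquad h(x)=(h_{ii}(x_i))_i .
$$
A link is *ideal* if $\varpi_{ij}=0$, and we then require $\mathbb Y_{ji}\subseteq\mathbb W_{ij}$. Otherwise it is *quantized*. We then require $\mathbb Y_{ji}$ to be a box with vertices on the grid, whose grid points belong to $\mathbb W_{ij}$.

This follows [SZ, Definition 2.1]. We also allow links with $i=j$, which model local digital sensors. Only the quantizers depend on $\theta$.

Let $M$ be the number of scalar signals on quantized links, and let $\varpi$ be the smallest positive step. Let $q^\theta(x)\in\mathbb R^M$ collect the quantized signals at state $x$. As $\theta$ and $x$ vary, these vectors range over a finite set $Q$.

For $q\in Q$, let $F_q:\mathbb X\to\mathbb X$ be the update obtained by holding the quantized signals at $q$. Thus $\Sigma^\theta$ maps $x$ to $F_{q^\theta(x)}(x)$. For a word $v=q_0\cdots q_{n-1}$, put $F_v=F_{q_{n-1}}\circ\dots\circ F_{q_0}$.

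The *link sequence* of a trajectory is $(q^\theta(\mathbf x(k)))_{k\ge0}$. A word is *$\theta$-generated* if it occurs in some link sequence of $\Sigma^\theta$.

### 2.2. The Network Gain

Fix $\gamma\in\mathcal K_\infty$ with $\gamma<\mathcal I_d$. A network *has gain $\gamma$* if it satisfies the next assumption.

**Assumption 2.2.** There are bounded functions $V_i:\mathbb X_i\times\mathbb X_i\to\mathbb R_{\ge0}$, functions $\alpha_i,\sigma_i,\delta_i\in\mathcal K_\infty$, and, for each ideal link, a function $\rho_{ij}\in\mathcal K_\infty\cup\{0\}$, with the following properties. For all $x_i,x_i'$, and all $w_i,w_i'$ that agree on the quantized links,
$$
\alpha_i(\|h_i(x_i)-h_i(x_i')\|)\le V_i(x_i,x_i'), \tag{2.1}
$$
$$
V_i(f_i(x_i,w_i),f_i(x_i',w_i'))\le\max\Big\{\sigma_i(V_i(x_i,x_i')),\ \max_{j:\,\varpi_{ij}=0}\rho_{ij}(\|w_{ij}-w_{ij}'\|)\Big\}. \tag{2.2}
$$
Moreover,
$$
\delta_i\le\alpha_i,\qquad \delta_i^{-1}\circ\sigma_i\circ\delta_i\le\gamma,\qquad \delta_i^{-1}\circ\rho_{ij}\circ\alpha_j^{-1}\circ\delta_j\le\gamma . \tag{2.3}
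$$

**Remark 2.3.** Suppose that each $\sigma_i<\mathcal I_d$, and that the composition of the gains $\rho_{ij}\circ\alpha_j^{-1}$ around every cycle of ideal links is less than $\mathcal I_d$. As in [SZ], Theorem 5.2 of [DRW] then gives functions $\delta_i$ satisfying the last two inequalities in (2.3) for some $\gamma<\mathcal I_d$. The first inequality is a normalization, which measures $\gamma$ in output units. It is obtained by composing all $\delta_i$ on the right with $\min_l\delta_l^{-1}\circ\alpha_l$, which replaces $\gamma$ by a conjugate. Cycles through a quantized link are unrestricted.

**Lemma 2.4.** *For a network with gain $\gamma$, there is $s_0>0$ such that, with $\beta(n)=\gamma^n(s_0)$,*
$$
\|h_i(x_i)-h_i(x_i')\|\le\beta(n)\qquad\text{for all } i,\ n\ge0,\ v\in Q^n,\ x,x'\in F_v(\mathbb X).
$$

*Proof.* Following [SZ], put $V(x,x')=\max_i\delta_i^{-1}(V_i(x_i,x_i'))$. Let $s_0>0$ be an upper bound for $V$. By (2.1) and (2.3),
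$$
\|h_j(x_j)-h_j(x_j')\|\le\alpha_j^{-1}\circ\delta_j(V(x,x'))\le V(x,x').
$$
Inserting the first of these inequalities into (2.2) and using (2.3) gives $V(F_q(x),F_q(x'))\le\gamma(V(x,x'))$ for every $q$. Iterating along $v$ proves the claim. ∎

**Remark 2.5.** The framework includes any finite-state controller that reads quantized signals. Code its states by integers, and add a subsystem that reads its own state through a quantized link of step one. The update of this subsystem depends only on quantized signals, so the left side of (2.2) is zero. The control inputs are also functions of quantized signals and can be absorbed into the maps $f_i$.

**Remark 2.6.** Free inputs cannot be allowed in general, even with linear gains. The following is a version of an example of Rabin [Ra]. On $[0,1]^2$, let
$$
x_1^+=(x_1+u)/2,\qquad x_2^+=\vartheta_1^\theta(x_1),\qquad u\in\{0,1\},\qquad h(x)=x .
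$$
If $\varepsilon<1/6$, then Lemma 1.2 must hold with $u'=u$, since otherwise the successors differ by at least $1/2-\varepsilon>2\varepsilon$.

For irrational $\theta$, the numbers $z_k=2^k\theta\bmod1$ are distinct. The first $k$ binary digits of $\theta$, applied as inputs in reverse order, send $z_k$ to $\theta$ and send every larger number above $\theta$. Hence no two of the states $(z_k,0)$ share an abstract state. There is therefore no complete finite abstraction with precision $\varepsilon$.

## 3. Construction of Symbolic Models

Throughout this section, the network has gain $\gamma$. We first identify the thresholds at which a finite history determines the next rounding decision.

For a word $v$ and $l\in[1;M]$, take the values of the $l$th signal on $F_v(\mathbb X)$ before quantization, and divide them by the step of that signal. Let $I_l(v)$ be the smallest closed interval containing them. Define
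$$
\Theta(v)=\{\theta\in(0,1):\ (\theta+\mathbb Z)\cap I_l(v)\ne\emptyset\text{ for some }l\}.
$$

**Lemma 3.1.** *Let $v\in Q^n$.*

*(a) The set $\Theta(v)$ is covered by $2M$ intervals of length at most $\beta(n)/\varpi$.*

*(b) If an interval $D\subseteq(0,1)$ is disjoint from $\Theta(v)$, then $q^\theta(x)$ has the same value for all $\theta\in D$ and all $x\in F_v(\mathbb X)$.*

*Proof.* Lemma 2.4 gives $|I_l(v)|\le\beta(n)/\varpi$. The image of $I_l(v)$ modulo one is covered by two intervals of at most that length, which proves (a). In (b), the interval $I_l(v)-D$ contains no integer, so the ceiling function is constant on it. ∎

Define the sets of undecided thresholds
$$
E_n=\{\theta:\ \theta\in\Theta(v)\text{ for some $\theta$-generated }v\in Q^n\},\qquad \mathcal E=\bigcap_{n\ge1}\overline{E_n}.
$$
If $v'$ is a suffix of $v$, then $F_v(\mathbb X)\subseteq F_{v'}(\mathbb X)$, so $\Theta(v)\subseteq\Theta(v')$. Hence $E_{n+1}\subseteq E_n$. The set $\mathcal E\subseteq[0,1]$ is compact.

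**Proposition 3.2.** *If $\theta\in(0,1)\setminus E_n$, then $\Sigma^\theta$ has at most $|Q|^n$ link sequences, all eventually periodic. It also has a deterministic complete finite abstraction of every precision $\varepsilon>0$.*

*Proof.* By Lemma 3.1(b) with $D=\{\theta\}$, every term of a link sequence after the first $n$ is a fixed function of the preceding $n$ terms. This proves the first claim.

Choose $m\ge1$ with $\beta(m)\le\varepsilon$, a state $x_*$, and a finite $\varepsilon$-dense subset $Y_\varepsilon$ of the bounded set $h(\mathbb X)$. To each initial state $x$, with trajectory $\mathbf x$, assign a sequence $s_x$ as follows:

- For $k<m$, let $s_x(k)\in Y_\varepsilon$ be within $\varepsilon$ of $h(\mathbf x(k))$.
- For $k\ge m$, let $s_x(k)=h(F_v(x_*))$, where $v$ consists of the link values at times $k-m,\dots,k-1$.

By Lemma 2.4, $\|h(\mathbf x(k))-s_x(k)\|\le\varepsilon$ for all $k$.

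There are finitely many sequences $s_x$, and each is eventually periodic. Their left shifts therefore form a finite set $\hat{\mathbb X}$. Let $\hat f$ be the left shift and let $\hat h(s)=s(0)$. The relation
$$
R=\Big\{(x,s):\ \sup_k\|h(\mathbf x(k))-s(k)\|\le\varepsilon\Big\}
$$
contains every pair $(x,s_x)$ and is preserved when both systems take a step. It thus satisfies Definition 1.1. ∎

The next theorem is the main estimate of the paper. It holds for every gain and does not involve the dimensions of the subsystems.

**Theorem 3.3.** *Let $\mu$ be a Borel probability measure on $(0,1)$ without atoms, and put*
$$
\pi_j=\sup\{\mu(I):\ I\text{ an interval},\ |I|\le\beta(2^j)/\varpi\}.
$$
*Then, for every $J\ge0$,*
$$
\mu\big(\overline{E_{2^J}}\big)\le120\,M\,|Q|\prod_{j=0}^J\pi_j^{\,2^{-j-3}}. \tag{3.1}
$$

*Proof.* Let $\eta$ be the right side of (3.1). We may assume $\eta<1$. The numbers $\pi_j\in(0,1]$ are nonincreasing. Put
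$$
a_{-1}=0,\qquad a_j=\lfloor\log(1/\pi_j)\rfloor,\qquad d_j=a_j-a_{j-1}\ge0 .
$$

Since $\mu$ has no atoms, there are nested partitions of $(0,1)$, indexed by $j\ge-1$, into $2^{a_j}$ intervals of measure $2^{-a_j}$. Call these intervals *$j$-cells*, and let $D_j(\theta)$ be the $j$-cell containing $\theta$. An interval of measure at most $2^{-a_j}$ meets at most three $j$-cells. By Lemma 3.1(a),
$$
\Theta(v)\text{ meets at most }6M\text{ of the $j$-cells, for each }v\in Q^{2^j}. \tag{3.2}
$$

Let $\mathcal L_j(\theta)$ be the set of words of length $2^j$ that are $\theta'$-generated for some $\theta'\in D_{j-1}(\theta)$. Put $p_j(\theta)=|\mathcal L_j(\theta)|\ge1$.

Consider the $p_j^2$ concatenations of two words from $\mathcal L_j(\theta)$. The *windows* of a concatenation are the $2^j$ subwords of length $2^j$ that immediately precede the letters of its second half. Call the concatenation *critical* if $\Theta(v)$ meets $D_j(\theta)$ for one of its windows $v$. Let $c_j(\theta)$ be the number of critical concatenations.

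*Step 1: critical concatenations are rare.* The set $\mathcal L_j(\theta)$ is constant on each $(j-1)$-cell. Such a cell consists of $2^{d_j}$ $j$-cells of equal measure. By (3.2), a given concatenation is critical on at most $6M2^j$ of them. Hence
$$
\int c_j\,p_j^{-2}\,d\mu\le6M\,2^{j-d_j}.
$$
Put $K_j=12M4^j/\eta\ge1$. By Markov's inequality,
$$
c_j\le K_j2^{-d_j}p_j^2 \tag{3.3}
$$
outside a union of $j$-cells of measure at most $\eta2^{-j-1}$.

Let $B$ be the set on which (3.3) fails for some $j\in[0;J]$. It is a finite union of intervals, so $\mu(\overline B)=\mu(B)\le\eta$. It remains to prove that $E_{2^J}\subseteq B$.

*Step 2: a recursion.* Every word in $\mathcal L_{j+1}(\theta)$ is generated for some threshold in $D_j(\theta)\subseteq D_{j-1}(\theta)$. Both of its halves therefore lie in $\mathcal L_j(\theta)$.

If the word is not critical, Lemma 3.1(b) shows that each letter of its second half is determined by the preceding window and by $D_j(\theta)$. By induction on the position, two noncritical words in $\mathcal L_{j+1}(\theta)$ with the same first half are equal. Thus
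$$
p_{j+1}\le p_j+c_j. \tag{3.4}
$$

*Step 3: summation over scales.* Suppose that $\theta\in E_{2^J}\setminus B$, and let $j\in[0;J]$. Since $\theta\in E_{2^j}$, some $\theta$-generated word $v$ of length $2^j$ has $\theta\in\Theta(v)$. Continuing its link sequence for $2^j$ further steps gives a critical concatenation. Hence $c_j\ge1$.

Taking square roots in (3.3) now gives $1\le K_j^{1/2}2^{-d_j/2}p_j$. Consequently, both $p_j$ and $c_j$ are at most $K_j2^{-d_j/2}p_j^2$, and (3.4) yields
$$
p_{j+1}\le2K_j\,2^{-d_j/2}p_j^2 .
$$
In terms of $r_j=2^{-j}\log p_j$, this reads
$$
r_{j+1}\le r_j+2^{-j-1}\log(2K_j)-2^{-j-2}d_j .
$$
We have $r_0\le\log|Q|$, $r_{J+1}\ge0$, and $\sum_{j\ge0}2^{-j-1}\log(2K_j)=\log(96M/\eta)$. Summing over $j$, and then summing by parts, gives
$$
\log\frac{96M|Q|}{\eta}\ \ge\ \sum_{j=0}^J2^{-j-2}d_j\ \ge\ \sum_{j=0}^J2^{-j-3}a_j\ \ge\ \sum_{j=0}^J2^{-j-3}\log\frac1{\pi_j}-\frac14 .
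$$
By the definition of $\eta$, this says $96\cdot2^{1/4}\ge120$, which is false. ∎

**Theorem 3.4.** *Suppose that the network has a gain $\gamma$ satisfying* (G). *Then $\mathcal E$ has Lebesgue measure zero. For every $\theta\in(0,1)\setminus\mathcal E$, the system $\Sigma^\theta$ has finitely many link sequences, all eventually periodic, and has complete finite abstractions of every precision.*

*Proof.* Apply Theorem 3.3 to Lebesgue measure. For large $j$ we have $\gamma^{2^{j-1}}(s_0)\le1$, and hence $\pi_j\le\gamma^{2^{j-1}}(1)/\varpi$. By (G) and (1.1), $\sum_j2^{-j}\log(1/\pi_j)=\infty$. The right side of (3.1) therefore tends to zero as $J\to\infty$. Proposition 3.2 gives the remaining claims. ∎

## 4. Necessity of the Gain Condition

### 4.1. A Network That Stores Its Threshold

We begin with a code in which every long window carries many digits of a message $\xi$, while many other positions remain free.

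**Lemma 4.1.** *Let $(a_j)$ be a nondecreasing, unbounded sequence of nonnegative integers. Suppose that $j_0\ge4$ satisfies*
$$
\sum_{j>j_0}(a_j+2)2^{-j}\le1/8. \tag{4.1}
$$
*Then there are shift-invariant sets $\Omega_\xi\subseteq\{0,1\}^{\mathbb Z}$, indexed by binary sequences $\xi=(\xi_i)_{i\ge1}$, with the following properties.*

*(a) For every $n$, the elements of $\Omega_\xi$ have at least $2^{n/4}$ distinct blocks $\omega_0\cdots\omega_{n-1}$.*

*(b) If $\omega\in\Omega_\xi$ and $\omega'\in\Omega_{\xi'}$ agree on $2^j$ consecutive positions, where $j>j_0$, then $\xi_i=\xi_i'$ for all $i\le a_j$.*

*(c) For no $\omega\in\Omega_\xi$ is $(\omega_k)_{k\ge0}$ eventually periodic.*

*Proof.* We construct disjoint sets $P_j\subset\mathbb Z$ for $j\ge j_0$. Each is a union of labelled residue classes modulo $2^j$, and only the labels depend on $\xi$.

The set $P_{j_0}$ consists of the classes $-1,0,1$, labelled $1$, and all other even classes, labelled $0$. Its density is at most $5/8$.

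For $j>j_0$, the set $P_j$ will have $a_j+2$ classes. The complement of the earlier sets is $2^{j-1}$-periodic and has density at least $1/4$, by (4.1). It thus contains at least $2^{j-2}\ge a_j+2$ classes modulo $2^j$. Choose two of them that differ by $2^{j-1}$, label them $0$ and $1$, and call them the *markers*. Choose $a_j$ others and label them $\xi_1,\dots,\xi_{a_j}$.

A *phase* is a sequence of residues $\tau_j\in\mathbb Z/2^j\mathbb Z$, $j\ge j_0$, with $\tau_{j+1}\equiv\tau_j\pmod{2^j}$. Let $\omega\in\Omega_\xi$ if, for some phase, $\omega_k$ equals the label of $k+\tau_j$ whenever $k+\tau_j\in P_j$. For a given phase, no position is prescribed twice, because the sets $P_j$ are disjoint. Shifting $\omega$ by $p$ adds $p$ to its phase, so $\Omega_\xi$ is shift-invariant.

For (a), choose $\tau_{j_0}$ uniformly at random, and choose each subsequent residue uniformly among its two possible values. The expected number of prescribed positions in $[0;n-1]$ is at most $3n/4$. Some phase therefore leaves at least $n/4$ of these positions free.

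For (b), let $\tau,\tau'$ be phases of $\omega,\omega'$. The block $111$ occurs in $\omega$ exactly at the centers $k$ with $k+\tau_{j_0}\equiv0\pmod{2^{j_0}}$, and likewise for $\omega'$. The common window contains such a block, so $\tau_{j_0}=\tau_{j_0}'$.

Now let $j_0<l\le j$ and suppose that $\tau_{l-1}=\tau_{l-1}'$. If $\tau_l\ne\tau_l'$, then these residues differ by $2^{l-1}$. The two sequences then disagree at a marker of level $l$ inside the window, which is impossible. Thus $\tau_j=\tau_j'$, and the window displays $\xi_1,\dots,\xi_{a_j}$ and $\xi_1',\dots,\xi_{a_j}'$ at the same positions. This proves (b).

For (c), suppose that $p\ge1$ is an eventual period. The preceding argument, applied to $\omega$ and its shift by $p$, gives $p\equiv0\pmod{2^j}$ for every $j$. This is impossible. ∎

Next, fix weights $t_i>0$ with $\sum_it_i\le1$, and put $\theta(\xi)=\sum_it_i\xi_i$. Assign each index $i\ge1$ to the block $B_j$, where $j$ is the least integer greater than $j_0$ with $i\le a_j$. Define
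$$
e_j=\sum_{i\in B_j}t_i,\qquad \kappa(d)=9d+\sum_{j>j_0}e_j\min\{1,3^{2^j}d\}.
$$

**Proposition 4.2.** *In the setting above, suppose that there is $C\ge1$ with*
$$
\kappa(3^{-n})\le C\gamma^{n+2}(1)\qquad\text{for all }n\ge0. \tag{4.2}
$$
*Then there is a network with gain $\gamma$, having three scalar subsystems, continuous transition maps, and a single two-valued quantized link of step $\varpi=1/C$, with the following property. For every $\xi$ with $\theta(\xi)\in(0,1)$, the system $\Sigma^{\theta(\xi)}$ generates at least $2^{n/4}$ words of each length $n$ and has no complete finite abstraction of precision less than $\varpi/6$.*

*Proof.* *Step 1: a decoder.* For $\omega\in\{0,1\}^{\mathbb Z}$, put $z(\omega)=\sum_{i\ge1}2\omega_{-i}3^{-i}$. The word $v=\omega_{-1}\cdots\omega_{-2^j}$ determines the interval $C_v$ of generation $2^j$ in the middle-thirds Cantor construction that contains $z(\omega)$. Distinct intervals of that generation are at least $3^{-2^j}$ apart.

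For $j>j_0$, define $g_j$ on $C_v$ to be $\sum_{i\in B_j}t_i\xi_i$ if $v$ arises from some element of some $\Omega_\xi$, and to be zero otherwise. This is unambiguous by Lemma 4.1(b). Extend $g_j$ affinely across the gaps. Then $0\le g_j\le e_j$ on $[0,1]$, and $g_j$ has Lipschitz constant at most $e_j3^{2^j}$. The function $g=\sum_{j>j_0}g_j$ is continuous and satisfies
$$
g(z(\omega))=\theta(\xi)\qquad\text{for all }\omega\in\Omega_\xi. \tag{4.3}
$$
Let $\psi(s)=-s^2\sin(2\pi/s)$, with $\psi(0)=0$. On $[0,1]$, its Lipschitz constant is at most $2+2\pi<9$.

*Step 2: the network.* Take $\mathbb X_i=[0,1]$, outputs $\varpi x_i$, and
$$
x_1^+=\frac{x_1+2w_{13}/\varpi}{3},\qquad x_2^+=\frac{x_2}{3},\qquad x_3^+=\mathrm{sat}\big(g(w_{31}/\varpi)+\psi(w_{32}/\varpi)\big), \tag{4.4}
$$
with internal inputs in $[0,\varpi]$. The links $w_{31}=\varpi x_1$ and $w_{32}=\varpi x_2$ are ideal. The link $w_{13}=\vartheta^\theta_\varpi(\varpi x_3)$ is quantized. It equals $\varpi$ if $x_3>\theta$, and zero otherwise.

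*Step 3: the gain.* Let $\chi$ be affine on $[1/3,1]$, with $\chi(1/3)=\gamma(1)$ and $\chi(1)=1$. Extend it by $\chi(s/3)=\gamma(\chi(s))$ for $s\in(0,1]$, by $\chi(0)=0$, and by $\chi(s)=s$ for $s\ge1$. Then $\chi\in\mathcal K_\infty$ and $\chi(3^{-n})=\gamma^n(1)$. For $3^{-n-1}<d\le3^{-n}$, condition (4.2) gives
$$
\varpi\kappa(d)\le\gamma^{n+2}(1)\le\gamma(\chi(d)). \tag{4.5}
$$
In particular, $\varpi d\le\chi(d)$ for all $d\ge0$.

For $i=1,2$, take
$$
V_i=\chi(|x_i-x_i'|),\qquad\alpha_i(s)=\chi(s/\varpi)\ge s,\qquad\rho_{3i}=\gamma\circ\alpha_i .
$$
Take $V_3=\varpi|x_3-x_3'|$ and $\alpha_3=\mathcal I_d$. Let all $\sigma_i=\gamma$ and $\delta_i=\mathcal I_d$, and let all remaining link gains be zero.

Conditions (2.1) and (2.3) are immediate. For $i=1,2$, condition (2.2) is the identity $\chi(s/3)=\gamma(\chi(s))$. For $i=3$, its left side is at most $\varpi\kappa(d)$, where $d=\max_{j=1,2}|w_{3j}-w_{3j}'|/\varpi$. Its right side is at least $\gamma(\chi(d))$, so (4.5) applies. The network therefore has gain $\gamma$.

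*Step 4: the link sequences.* Let $\theta=\theta(\xi)\in(0,1)$ and $\omega\in\Omega_\xi$. Put $\zeta=1+\sum_{i\ge1}2\omega_i3^{-i}$, and start the network at
$$
\mathbf x(0)=(z(\omega),\,1/\zeta,\,\omega_0).
$$
By Lemma 4.1(c), $\omega$ is not eventually equal to one. Hence the fractional part of $3^k\zeta$ lies in $[0,1/3]$ if $\omega_{k+1}=0$, and in $[2/3,1)$ if $\omega_{k+1}=1$. Since $1/\mathbf x_2(k)=3^k\zeta$,
$$
\psi(\mathbf x_2(k))>0\iff\omega_{k+1}=1. \tag{4.6}
$$

We claim that the link value at time $k$ is $\varpi\omega_k$. This holds at time zero. If it holds before time $k$, then $\mathbf x_1(k)=\sum_{i\ge1}2\omega_{k-i}3^{-i}$. Shift invariance and (4.3) give $g(\mathbf x_1(k))=\theta$. Therefore
$$
\mathbf x_3(k+1)=\mathrm{sat}\big(\theta+\psi(\mathbf x_2(k))\big),
$$
which by (4.6) exceeds $\theta$ exactly when $\omega_{k+1}=1$. The claim follows by induction, and Lemma 4.1(a) gives the stated number of words.

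Finally, if two trajectories have different link values at time $k$, their first outputs differ by at least $\varpi/3$ at time $k+1$. By Lemma 1.2, their initial states cannot share an abstract state when $\varepsilon<\varpi/6$. There are infinitely many link sequences, so no complete finite abstraction has such a precision. ∎

### 4.2. General Nonlinear Gains

We can now prove the characterization stated in the introduction.

**Theorem 4.3.** *Let $\gamma\in\mathcal K_\infty$ with $\gamma<\mathcal I_d$. For the closed-loop networks of Definition 2.1, the following are equivalent.*

1. *Condition* (G) *holds.*
2. *Every network with gain $\gamma$ has complete finite abstractions of every precision for almost every threshold.*
3. *Every network with gain $\gamma$ has at least one threshold at which it has complete finite abstractions of every precision.*

*If* (G) *fails, a single network of the form* (4.4) *has the properties in Proposition 4.2 at every $\theta\in(0,1)$.*

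*Proof.* Theorem 3.4 shows that 1 implies 2, and 2 clearly implies 3. It remains to prove the last statement.

Suppose that (G) fails. Put
$$
L(n)=\log(1/\gamma^n(1)),\qquad a_j=\lceil L(2^{j+3})\rceil,\qquad t_i=2^{-i}.
$$
By (1.1), condition (4.1) holds for some $j_0$. Every $\theta\in(0,1)$ equals $\theta(\xi)$ for some $\xi$.

For large $n$, choose $J>j_0$ with $2^{J+1}\le n<2^{J+2}$. Splitting the sum that defines $\kappa$ at $J$ gives
$$
\kappa(3^{-n})\le9\cdot3^{-n}+3^{2^J-n}+2^{-a_J}\le10\cdot3^{-n/2}+\gamma^{n+2}(1),
$$
where we used $n+2\le2^{J+3}$. Since $L(n)=o(n)$, the first term on the right is eventually smaller than the second. Thus (4.2) holds for a suitable $C$, and Proposition 4.2 applies. ∎

**Remark 4.4.** For the gains $\gamma_a$ of the introduction, the numbers $\ell_n=\ln(1/\gamma_a^n(1))$ satisfy $\ell_{n+1}-\ell_n\sim(\ln\ell_n)^{-a}$. Hence $\ell_n\sim n/(\ln n)^a$, and (G) holds exactly when $a\le1$. It fails for $\gamma(s)=s/(1+s)$, where $\gamma^n(1)=1/(n+1)$.

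The necessity statement concerns the whole class with gain $\gamma$, and the decoder $g$ in its proof is only continuous. We do not claim necessity within smooth networks.

### 4.3. Networks with Linear Gains

Every linear gain $\gamma(s)=\lambda s$, $0<\lambda<1$, satisfies (G). For these gains, the same two arguments determine how large the exceptional set can be. Call a threshold *exceptional* if, for some $\varepsilon>0$, the system $\Sigma^\theta$ has no complete finite abstraction of precision $\varepsilon$.

**Theorem 4.5.** *Let $\varphi\in\mathcal K$. The exceptional thresholds of every closed-loop network with a linear gain form an $\mathcal H^\varphi$-null set if and only if*
$$
\sum_{n\ge1}\frac1{n^2}\log\frac1{\varphi(2^{-n})}=\infty. \tag{4.7}
$$
*If* (4.7) *fails, there is a counterexample of the form* (4.4) *with Lipschitz transition maps and gain $s/3$.*

*Proof.* Put $\Phi(n)=\max\{0,\log(1/\varphi(2^{-n}))\}$.

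Assume (4.7), and suppose that some network with gain $\lambda s$ has $\mathcal H^\varphi(\mathcal E)>0$. Frostman's lemma gives a probability measure $\mu$ on $\mathcal E$ with $\mu(I)\le C\varphi(|I|)$. This measure has no atoms. There is an integer $k\ge0$ such that $s_0\lambda^{2^j}/\varpi\le2^{-2^{j-k}}$ for all large $j$. Hence, for all large $j$,
$$
\log(1/\pi_j)\ge\Phi(2^{j-k})-\log C .
$$
By (1.1) and Theorem 3.3, $\mu(\mathcal E)=0$, a contradiction. Thus $\mathcal H^\varphi(\mathcal E)=0$. All exceptional thresholds lie in $\mathcal E$, by Proposition 3.2.

Conversely, suppose that (4.7) fails. Take $a_j=\lceil\Phi(2^{j+4})\rceil$ and choose $j_0$ satisfying (4.1). For $i\in B_j$, put
$$
t_i=3^{-k_i},\qquad k_i=2^{j+1}+i .
$$
The integers $k_i$ are strictly increasing. Also, $k_i<2^{j+2}$ for $i\in B_j$, because $a_j\le2^j$. Since $e_j\le3^{-2^{j+1}}$, we have $\kappa(d)\le10d$.

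Thus $g$ is Lipschitz, and (4.2) holds with $\gamma(s)=s/3$ and $C=90$. By Proposition 4.2, every nonzero point of the compact set $K=\{\theta(\xi)\}\subset[0,1)$ is exceptional.

Let $\mu$ be the distribution of $\theta(\xi)$ when the digits $\xi_i$ are independent fair bits. Let $j>j_0$. If $\xi$ and $\xi'$ first differ at an index $i\le a_j$, then
$$
|\theta(\xi)-\theta(\xi')|\ge\tfrac12\,3^{-k_i}\ge3^{-2^{j+2}}\ge2^{-2^{j+3}}.
$$
Consequently, every interval $I$ with $2^{-2^{j+4}}\le|I|<2^{-2^{j+3}}$ satisfies
$$
\mu(I)\le2^{-a_j}\le\varphi(2^{-2^{j+4}})\le\varphi(|I|).
$$
This covers all sufficiently small positive lengths, so $\mathcal H^\varphi(K)>0$. Removing the point zero does not change this measure. ∎

**Remark 4.6.** The gauge given near zero by $\varphi_a(r)=r^{1/(\ln\ln(1/r))^a}$ satisfies (4.7) exactly when $a\le1$. With a linear gain, the exceptional set is therefore always $\mathcal H^{\varphi_1}$-null, which is stronger than having Hausdorff dimension zero. For every $a>1$, it can have positive $\mathcal H^{\varphi_a}$-measure.

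## 5. Case Study

In both examples, $N\ge3$ is arbitrary. The inputs $\nu_i$ are produced by an arbitrary finite-state controller that reads the measurements $\vartheta_\varpi^\theta(x_i)$, as in Remark 2.5. The controller is held fixed as $\theta$ varies.

### 5.1. Room Temperature Control

With the parameters of [SZ], the temperatures in a circular building obey
$$
x_i^+=(0.055-0.09\nu_i)x_i+0.45(x_{i-1}+x_{i+1})-0.045+4.5\nu_i,\qquad\nu_i\in[0,0.6].
$$
The right side is a convex combination of three room temperatures, $-1$, and $50$. Hence $[-1,50]^N$ is invariant. For equal inputs,
$$
|x_i^+-x_i'^+|\le0.955\max_{j\in\{i-1,i,i+1\}}|x_j-x_j'| .
$$
The closed loop therefore has gain $0.955s$, with $V_i=|x_i-x_i'|$.

By Proposition 3.2 and the proof of Theorem 4.5, the following holds for all thresholds outside a compact $\mathcal H^{\varphi_1}$-null set. As the initial state varies, the controller produces only finitely many heating schedules, each eventually periodic. The closed loop also has complete finite abstractions of every precision, including precisions far below the sensor resolution.

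### 5.2. Fully Connected Network

The function $\gamma_a$ is increasing and concave near zero. Continue it along a tangent line to obtain a concave $\mathcal K_\infty$ function less than $\mathcal I_d$. Consider
$$
x_i^+=\mathrm{sat}\Big(\gamma_a\Big(\frac1N\sum_{j=1}^Nx_j\Big)+\nu_i\Big),\qquad x_i\in[0,1].
$$
Concavity gives $|\gamma_a(s)-\gamma_a(s')|\le\gamma_a(|s-s'|)$, so the closed loop has gain $\gamma_a$.

With zero inputs, the trajectories from $(0,\dots,0)$ and $(1,\dots,1)$ are at distance $\gamma_a^n(1)$ at time $n$. This decays more slowly than every exponential. Nevertheless, for $a\le1$, Theorem 3.4 provides complete finite abstractions of every precision for almost every threshold.

## 6. Conclusion

We considered closed-loop networks with quantized links, bounded incremental Lyapunov functions, and a small-gain condition on the ideal links. First, we showed that (G) guarantees arbitrarily precise complete finite abstractions for almost every rounding threshold. We then constructed, for every gain violating (G), a network for which this fails at all thresholds. Finally, for linear gains, we characterized the Hausdorff measures that always vanish on the exceptional thresholds. The hypotheses are checked on the subsystems and their gains, while the abstractions we construct describe the closed loop as a whole.
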